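# Vortices in the Saddle Point Discretization of Harmonic Maps into the Circle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the piecewise linear, nodally constrained discretization of harmonic maps from a convex polygon into the unit circle when the maps have vortices, and hence infinite energy. The boundary data are smooth and the meshes are quasi-uniform. Every discrete solution of energy $E$ is shown to lie within $C(1+E)h|\log h|^{1/2}$, in $L^2$, of the harmonic map with the same vortices. If the meshes are periodic in the interior and the minima of the renormalized energy are nondegenerate, global minimizers approximate the correct singular maps with error $O(h|\log h|^{1/2})$ in $L^2$. The error is then $O(h)$ for the vortex positions and in $H^1$ away from them. A single local refinement can destroy this convergence. Local minimizers behave in the opposite way: on square grids, *every* measurable map into the circle is an $L^2$ limit of uniformly stable discrete solutions. Any energy bound growing faster than $|\log h|$ suffices for this, and a bound $C|\log h|$ does not. We also give a mesh independent preconditioner at the stable solutions with separated vortices that we construct.

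**Key words:** harmonic maps, nodal constraints, saddle point problems, vortices, XY model, error estimates.

## 1 Introduction

Let $\Omega\subset\mathbb R^2$ be a convex polygon and $g$ a smooth unit vector field on its boundary. Harmonic maps into the unit circle $S^1$ are the critical points of

$$E(v)=\frac12\int_\Omega|\nabla v|^2dx,\qquad |v|=1\text{ in }\Omega,\quad v=g\text{ on }\partial\Omega. \tag{1.1}$$

Hu, Tai and Winther [14] discretized this problem with piecewise linear fields and a Lagrange multiplier for the constraint at the nodes. Near a solution in $H^2\cap W^{1,\infty}$ they obtained stability, local uniqueness, an optimal error estimate and a uniform preconditioner.

These hypotheses exclude the defects seen in liquid crystals and superconductors. If $g$ has nonzero degree, no admissible map has finite energy. The last experiment of [14] nevertheless applies the method to the vortex $x/|x|$. The $L^2$ error appears to decay linearly, and different initial guesses lead to different solutions. The linear decay was observed again in [3]. The purpose of this paper is to explain both observations.

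The error estimates of [4, 13, 14] concern regular maps. On a square grid the discrete energy is that of the XY model. Its $\Gamma$-expansion [1, 2] identifies the limits of global minimizers, without a rate, in terms of the renormalized energy $W$ of Bethuel, Brezis and Hélein [5]. It is known from [7] that the energy of a vortex core depends on the local triangulation. Further properties of minimizers are proved in [10, 11].

That a square lattice pins vortices has long been known from computation [19]. Local minimizers with vortices are constructed in [2] under conditions on the interaction, suited to screw dislocations, which exclude the cosine interaction arising here. Hudson and Ortner [15] construct them for smooth interactions on the triangular lattice, assuming that a single stable core exists.

Our main contributions are the following. All meshes are quasi-uniform.

- **All solutions.** Every discrete solution is quantitatively close to the harmonic map with the same vortices. No stability, and no condition on the number or the positions of the vortices, is assumed (Theorem 3.1).
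- **Global minimizers.** Suppose that the meshes are periodic in the interior and that the minima of $W$ are nondegenerate. Then the error is $O(h|\log h|^{1/2})$ in $L^2$, and $O(h)$ for the vortex positions and in $H^1$ away from them (Theorem 4.2). This covers the example of [14]. To our knowledge these are the first convergence rates for discrete minimizers whose limit has infinite energy. Without periodicity, convergence can fail (Theorem 4.3).
- **Local minimizers.** On square grids, and on meshes containing large square blocks everywhere, every measurable $v:\Omega\to S^1$ is a limit of strict local minimizers with a common stability constant (Theorem 6.2). The energy threshold for this is exactly the order $|\log h|$ (Theorem 6.3).

Thus the second order condition, verified at a computed solution, by itself gives no information on the limit. We treat only the circle as target, and we do not know whether Theorem 6.2 holds on all quasi-uniform meshes.

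Section 2 fixes the notation. The general error estimate is proved in Section 3, and global minimizers are studied in Section 4. In Section 5 we construct a stable vortex on the infinite square lattice. It is used for local minimizers in Section 6. Preconditioning is discussed in Section 7.

## 2 Notation and preliminaries

We identify $\mathbb R^2$ with $\mathbb C$ and write $x^\perp=ix$. The $L^2$ inner product is $\langle\cdot,\cdot\rangle$. The norm and seminorm of $H^m(K)$ are $\|\cdot\|_{m,K}$ and $|\cdot|_{m,K}$, with $K$ omitted if $K=\Omega$. Fix an open disc $B\supset\overline\Omega$. We assume that $g$ has been extended to a smooth unit field on a neighborhood of $\overline B\setminus\Omega$. By complex conjugation we may assume that its degree $n$ is nonnegative.

Let $\{\mathcal T_h\}$ be a shape regular, quasi-uniform family of triangulations of $\Omega$. The mesh size $h$ is always taken sufficiently small, and $\ell_h=|\log h|^{1/2}$. The constants $c,C$ are independent of $h$. The space of continuous piecewise linear functions is $V_h$, and $V_{h,0}=V_h\cap H^1_0$. The nodal interpolant is $\pi_h$.

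The method of [14] seeks $u_h\in V_h^2$, equal to $g$ at the boundary nodes, and $\lambda_h\in V_{h,0}$ such that

$$
\begin{aligned}
\langle\nabla u_h,\nabla v\rangle+\langle\pi_h(u_h\cdot v),\lambda_h\rangle&=0,&&v\in V_{h,0}^2,\\
\langle\pi_h(|u_h|^2-1),\mu\rangle&=0,&&\mu\in V_{h,0}.
\end{aligned}\tag{2.1}
$$

Let $\mathcal A_h$ be the set of fields in $V_h^2$ with these boundary values and unit length at all nodes. The solutions $u_h$ of (2.1) are the critical points of $E$ on $\mathcal A_h$. We call them *discrete solutions*.

For an oriented edge $e=(p,q)$ put $\delta_e\eta=\eta(q)-\eta(p)$. Sums over edges count each edge once. Let $w_e^T$ be half the cotangent of the angle of $T$ opposite to $e$, and let $w_e=\sum_{T\supset e}w_e^T$. These weights are bounded and may be negative. For $\eta,\eta'\in V_h$,

$$\int_T\nabla\eta\cdot\nabla\eta'=\sum_{e\subset T}w_e^T\,\delta_e\eta\,\delta_e\eta',\qquad \|\nabla\eta\|_{0,T}^2\simeq\sum_{e\subset T}|\delta_e\eta|^2. \tag{2.2}$$

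An *angle function* of $v\in\mathcal A_h$ is a real function $\theta$ on the oriented edges, odd under reversal, with $v(q)=e^{i\theta_e}v(p)$. On boundary edges we require $\theta_e$ to be the increment of the phase of $g$. We call $\theta$ *principal* if $|\theta_e|\le\pi$ for all $e$.

The counterclockwise sum of $\theta$ around $T$ equals $2\pi d_T$, where $d_T\in\mathbb Z$ and $\sum_Td_T=n$. If $d_T\ne0$, then $T$ is a *vortex triangle*. Put

$$Q_T=\sum_{e\subset T}|\theta_e|^3,\qquad Q=1+\sum_TQ_T .$$

Then $|d_T|\le CQ_T$. For a principal angle function, $Q\le C(1+E(v))$.

By (2.2), $E(v)=\sum_ew_e(1-\cos\theta_e)$. The field $\pi_h(ve^{i\eta})$ has the angle function $\theta+\delta\eta$. Hence discrete solutions are characterized by

$$\sum_ew_e\sin\theta_e\,\delta_e\eta=0,\qquad\eta\in V_{h,0}. \tag{2.3}$$

A discrete solution is *$\beta$-stable*, where $\beta>0$, if its second variation satisfies

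$$H(\eta,\eta):=\sum_ew_e\cos\theta_e\,(\delta_e\eta)^2\ge\beta\|\nabla\eta\|_0^2,\qquad\eta\in V_{h,0}. \tag{2.4}$$

Such a solution is a strict local minimizer.

Let $\Pi$ be the lowest order edge element (Whitney) interpolant, so that $\|Y-\Pi Y\|_{0,T}\le Ch|Y|_{1,T}$. Let $J$ be the edge element field with edge integrals $\theta_e$. On $T$ we can write $\theta_e=\delta_e\chi+2\pi d_T/3$ with $\chi$ affine. Then $|J-\nabla\chi|\le C|d_T|/h$, and

$$\Big|\int_TJ\cdot\nabla\eta-\sum_{e\subset T}w_e^T\theta_e\,\delta_e\eta\Big|\le Ch|d_T|\,|\nabla\eta|_T, \tag{2.5}$$

where $|\nabla\eta|_T$ is the value of $|\nabla\eta|$ on $T$. In the same way, if $\theta$ is bounded,

$$\Big|\tfrac12\|J\|_0^2-E(v)\Big|\le C\sum_e\theta_e^4. \tag{2.6}$$

On $\partial\Omega$, the tangential part of $J$ is the derivative of the interpolated phase of $g$. Adding to the phase of $g$ a Lipschitz extension of its interpolation error, we extend $J$ to $B$. The extension is bounded and curl free outside $\Omega$, and has no tangential jump. Outside the vortex triangles, $J$ is the phase gradient of a continuous map into $S^1$.

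Given distinct points $a_k\in\Omega$ and integers $d_k$ with sum $n$, the *canonical harmonic map* [5] is

$$u(x)=e^{i\psi(x)}\prod_k\Big(\frac{x-a_k}{|x-a_k|}\Big)^{d_k}, \tag{2.7}$$

where $\psi$ is harmonic in $\Omega$, continuous on $\overline\Omega$, and such that $u=g$ on $\partial\Omega$. We write $u_a$ to show the dependence on the points. The phase gradient

$$j=\nabla\psi+\sum_kd_k\frac{(x-a_k)^\perp}{|x-a_k|^2}$$

is divergence free in the sense of distributions. We put $\omega_e=\int_ej\cdot dx$.

Setting $u=g$ in (2.7) defines a single valued $\psi$ on $B\setminus\Omega$. Sobolev extension and $H^2$ regularity therefore give

$$\|\nabla\psi\|_1\le C\Big(1+\sum_k\frac{|d_k|}{\operatorname{dist}(a_k,\partial\Omega)}\Big). \tag{2.8}$$

A configuration is *$c_0$-separated* if all $|d_k|=1$ and the points have distance at least $c_0$ from each other and from $\partial\Omega$. For such configurations, constants may depend on $c_0$. The Dirichlet problem on a convex polygon is $W^{2,p}$ regular for some $p>2$ [12]. Hence $\nabla\psi$ is bounded, and it depends smoothly on $a$. Let $r(x)$ be the minimum of $1$ and the distance from $x$ to the vortices. Then

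$$|j|\le\frac Cr,\qquad|\omega_e|\le\frac{Ch}{r+h},\qquad\sum_e|\omega_e|^3\le C. \tag{2.9}$$

Expanding the factors in (2.7), we obtain for $b$ near $a$

$$\|u_a-u_b\|_0\le C|a-b|\,\big|\log|a-b|\big|^{1/2}. \tag{2.10}$$

At a fixed distance from the vortices, $u_a-u_b$ is $O(|a-b|)$ in $H^1$.

**Lemma 2.1** *Let the configuration be separated and let $h\le R\le C$. If $\eta\in V_{h,0}$ and $\nabla\eta$ vanishes within distance $R$ of the vortices, then*
$$\Big|\sum_ew_e\sin\omega_e\,\delta_e\eta\Big|\le C\frac hR\|\nabla\eta\|_0 .$$

*Proof.* By (2.5) and $\operatorname{div}j=0$, we have $\sum w_e\omega_e\delta_e\eta=\langle\Pi j-j,\nabla\eta\rangle$. On the support of $\nabla\eta$, the $H^1$ seminorm of $j$ is at most $C/R$, and the $\ell^2$ norm of $\omega-\sin\omega$ is at most $C(h/R)^2$. □

Let $\Omega_\rho(a)$ be $\Omega$ with the discs $B(a_k,\rho)$ removed. For $n$ vortices of degree one, the *renormalized energy* is the smooth function

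$$W(a)=\lim_{\rho\to0}\Big(\frac12\int_{\Omega_\rho(a)}|\nabla u_a|^2-\pi n\log\frac1\rho\Big).$$

The maps $u_a$ with $a$ minimizing $W$ are the accepted solutions of the minimization problem for (1.1). They are the maps selected by the penalty method in [5]. If $\zeta\in C_0^\infty(\Omega)$ equals one near $a_k$ and vanishes near the other vortices, then

$$t\cdot\nabla_{a_k}W(a)=\int_\Omega\Big(\tfrac12|j|^2\,t\cdot\nabla\zeta-(t\cdot j)(j\cdot\nabla\zeta)\Big),\qquad t\in\mathbb R^2. \tag{2.11}$$

Indeed, $u_a(x+s\zeta(x)t)=u_be^{i\eta}$, where $b$ has $a_k$ replaced by $a_k-st$ and $\eta=0$ on $\partial\Omega$. Its renormalized energy is $W(b)+\frac12\|\nabla\eta\|_0^2\ge W(b)$, with equality at $s=0$. Comparing derivatives at $s=0$ gives (2.11).

**Remark 2.1** Let $0\in\Omega$ and $g=x/|x|$, as in [14]. Extend $u_a$ by $g$ to the whole plane, so that $\psi=\arg(x/(x-a))$ outside $\Omega$. Expanding $|j|^2$ on large discs gives
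$$W(a)-W(0)=\frac12\int_{\mathbb R^2}|\nabla\psi|^2\ge\frac12\int_{\mathbb R^2\setminus\Omega}\frac{|a|^2\,dx}{|x|^2|x-a|^2}\ge c|a|^2 .$$
So the origin is the only minimizer of $W$, and it is nondegenerate. □

## 3 An error estimate for all discrete solutions

Let $a_T$ denote the incenter of $T$.

**Theorem 3.1** *Let $u_h$ be a discrete solution with an angle function $\theta$. Let $u$ be the canonical harmonic map with a vortex of degree $d_T$ at $a_T$ for each vortex triangle $T$. Then*
$$\|u_h-u\|_0\le CQ\,h\ell_h ,$$
*where $C$ depends only on $\Omega$, $g$ and the mesh constants. If $\theta$ is principal, $Q$ may be replaced by $1+E(u_h)$.*

Choose $r_h\simeq h$ smaller than all inradii, and define

$$A_T(x)=\frac{(x-a_T)^\perp}{\max(|x-a_T|,r_h)^2},\qquad\hat j=\nabla\psi+\sum_Td_TA_T .$$

The field $\hat j$ is divergence free. It agrees with $j$ on all edges and outside the vortex triangles. By (2.8), $|\hat j|_1\le CQ/h$.

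The function $\theta-\omega$ sums to zero around every triangle and vanishes on the boundary edges. Hence there is a $\sigma\in V_{h,0}$ with

$$\theta=\omega+\delta\sigma,\qquad u_h=\pi_h(ue^{i\sigma}),\qquad J=\Pi\hat j+\nabla\sigma. \tag{3.1}$$

We estimate $\sigma$ by duality.

**Lemma 3.1** *Let $z\in H^1_0(\Omega)$ solve $-\Delta z=f\in L^2(\Omega)$, and let $m_T$ be the mean of $|\nabla z|$ over $T$. Then $m_T\le C\ell_h\|f\|_0$ and*
$$|\langle\sigma,f\rangle|\le Ch\Big(Q\|f\|_0+\sum_TQ_Tm_T\Big).$$

*Proof.* The bound on $m_T$ follows from Hölder's inequality and $\|\nabla z\|_{L^p}\le Cp^{1/2}\|z\|_2$, with $p=|\log h|$.

Next we split $Y=\Pi\hat j-\hat j$. On each $T$ the function $\operatorname{curl}Y$ has mean zero, and it vanishes if $d_T=0$. Let $Z|_T$ be the rotated gradient of the solution of the homogeneous Neumann problem on $T$, chosen so that $\operatorname{curl}Z=\operatorname{curl}Y$. Then $Z$ has zero tangential trace on $\partial T$. Since $T$ is convex,

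$$\|Z\|_{0,T}+h|Z|_{1,T}\le Ch\|\operatorname{curl}Y\|_{0,T}\le C|d_T|. \tag{3.2}$$

On $T$ we have $Y=\nabla\xi+Z$ with $|\xi|_{2,T}\le C|\hat j|_{1,T}$. The edge integrals of $Y$ vanish, so we can take $\xi=0$ at all nodes. The tangential component of $Y$ is continuous across edges, so $\xi\in H^1(\Omega)$. On $\partial\Omega$, $\xi$ is the interpolation error of the phase of $g$. Therefore

$$\|\xi\|_0+h\|\nabla\xi\|_0\le Ch^2|\hat j|_1\le CQh,\qquad|\xi|\le Ch^2\text{ on }\partial\Omega. \tag{3.3}$$

Let $\eta\in V_{h,0}$ be the Ritz projection of $z$. Then $\|\nabla(\eta-z)\|_0\le Ch\|f\|_0$, and hence $|\nabla\eta|_T\le m_T+C\|f\|_0$. By (3.1) and $\langle\hat j,\nabla\eta\rangle=0$,

$$\langle\sigma,f\rangle=\langle\nabla\sigma,\nabla\eta\rangle=\langle J,\nabla\eta\rangle-\langle Z,\nabla\eta\rangle-\langle\nabla\xi,\nabla(\eta-z)\rangle-\langle\nabla\xi,\nabla z\rangle .$$

By (2.3), (2.5), (3.2) and $|\theta-\sin\theta|\le|\theta|^3$, the first two terms are bounded by $Ch\sum_TQ_T|\nabla\eta|_T$. Moreover,
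$$\langle\nabla\xi,\nabla z\rangle=\langle\xi,f\rangle+\int_{\partial\Omega}\xi\,\partial_\nu z .$$
So by (3.3) the last two terms are bounded by $CQh\|f\|_0$. □

*Proof of Theorem 3.1.* Taking $f=\sigma$ gives

$$\|\sigma\|_0\le CQh\ell_h. \tag{3.4}$$

If $d_T=0$, write $u=e^{i\vartheta}$ on $T$. Then $\xi=\pi_h\vartheta-\vartheta$. The function $\chi=\vartheta+\xi+\sigma$ is affine with differences $\theta_e$, and $u_h=\pi_he^{i\chi}$. Thus $|u_h-e^{i\chi}|\le C\min(1,\max_{e\subset T}\theta_e^2)$, and

$$|u_h-u|\le|\sigma|+|\xi|+CQ_T^{1/2}\quad\text{on }T.$$

This inequality is trivial on vortex triangles. The theorem follows from (3.3) and (3.4). □

## 4 Global minimizers

In this section $u_h$ is any minimizer of $E$ over $\mathcal A_h$.

**Theorem 4.1** *There are configurations $a^h$ of $n$ vortices of degree one, separated uniformly in $h$, such that for every $\rho>0$*
$$\|u_h-u_{a^h}\|_0\le Ch\ell_h,\qquad\|u_h-u_{a^h}\|_{1,\Omega_\rho(a^h)}\le C_\rho h. \tag{4.1}$$

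The positions $a^h$ depend on the mesh. Fix a triangulation $\mathcal T$ of the plane which is invariant under two independent translations. We call $\{\mathcal T_h\}$ *periodic in the interior* if there are $s_h\simeq h$ such that, on every compact subset of $\Omega$ and for small $h$, $\mathcal T_h$ coincides with a translate of $s_h\mathcal T$.

**Theorem 4.2** *Let the meshes be periodic in the interior. Then every limit point of $a^h$ minimizes $W$, and $|\nabla W(a^h)|\le Ch$. If the Hessian of $W$ is positive definite at each minimizer, then for each small $h$ there is a minimizer $a$ of $W$ with*
$$|a^h-a|\le Ch,\qquad\|u_h-u_a\|_0\le Ch\ell_h,\qquad\|u_h-u_a\|_{1,\Omega_\rho(a)}\le C_\rho h .$$

**Theorem 4.3** *Let $0\in\Omega$ and $g=x/|x|$, and let $b\ne0$ satisfy $W(b)<W(0)+\pi\log2$. Suppose that in fixed neighborhoods of $0$ and of $b$ the mesh consists of parallel square grids, with parallel diagonals and with spacings $s_h$ and $2s_h$, respectively. Then*
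$$\liminf_{h\to0}\big\|u_h-x/|x|\big\|_0>0 .$$

By Remark 2.1, Theorem 4.2 applies to the singular example of [14]. Theorem 4.3 shows that refining that grid once, in a small fixed neighborhood of the singularity, destroys convergence.

The proofs use three lemmas and the following lower bound [5, Chapter V]. If $v\in H^1(B;\mathbb C)$ equals $g$ on $\partial B$ and $\epsilon$ is small, then

$$\int_B\frac12|\nabla v|^2+\frac1{4\epsilon^2}(1-|v|^2)^2\ge\pi n|\log\epsilon|-C. \tag{4.2}$$

The idea of the first lemma is that one smoothing step gains enough energy to pay for the penalty term.

**Lemma 4.1** *We have $E(u_h)\le\pi n|\log h|+C$. A principal angle function of $u_h$ satisfies $\sum_e\theta_e^4\le C$.*

*Proof.* Take a separated configuration $b$ of $n$ incenters, and let $\hat j$ be the corresponding field. Then $|\hat j|\le C(r+h)^{-1}$ and $|\nabla\hat j|\le C(r+h)^{-2}+|D^2\psi|$. Hence

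$$\|\Pi\hat j\|_0^2\le\|\hat j\|_0^2+Ch\sum_T\|\hat j\|_{0,T}|\hat j|_{1,T}+Ch^2|\hat j|_1^2\le2\pi n|\log h|+C .$$

By (2.6) and (2.9), the competitor $\pi_hu_b$ gives the energy bound.

At every node $p$, including the boundary nodes, put

$$y(p)=\sum_qw_{pq}\big(u_h(q)-u_h(p)\big),\qquad e_p=\sum_qw_{pq}(1-\cos\theta_{pq})=-u_h(p)\cdot y(p). \tag{4.3}$$

Regard $y$ as an element of $V_h^2$, and let $S=\sum_p|y(p)|^2$. Then $|y|\le C$ and $\langle\nabla u_h,\nabla y\rangle=-S$.

The energy $E_T$ of $u_h$ on $T$ is comparable to $\sum_{e\subset T}\theta_e^2$. Given $T_0$, let $\zeta(x)=\exp(-\kappa|x-a_{T_0}|/h)$. For a small fixed $\kappa$,

$$\sum_p\zeta(p)e_p=\sum_T\sum_{(p,q)\subset T}w^T_{pq}\big(\zeta(p)+\zeta(q)\big)(1-\cos\theta_{pq})\ge(2-C\kappa)\sum_T\zeta(a_T)E_T\ge E_{T_0}.$$

The matrix $\exp(-\kappa|p-a_T|/h)$ has bounded row and column sums. It follows that

$$\sum_e\theta_e^4\le C\sum_TE_T^2\le C\sum_pe_p^2\le CS .$$

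Extend $y$ to a bounded function in $H_0^1(B)$ with $h^{-2}\|y\|_{0,B}^2+\|\nabla y\|_{0,B}^2\le CS$. Extend $u_h$ to $B\setminus\Omega$ with bounded gradient, with $|u_h-g|\le Ch$, and with $u_h=g$ on $\partial B$. For $0<\tau\le1$ the field $v=u_h+\tau y$ satisfies

$$\tfrac12\|\nabla v\|_{0,B}^2\le E(u_h)+C-\tau S+C\tau^2S,\qquad\big\|1-|v|^2\big\|_{0,B}^2\le Ch^2(1+S).$$

Here we used $1-|u_h|^2\le C\max_{e\subset T}\theta_e^2$ on $T$. Fix $\tau$ small, and then take $\epsilon=Kh$ with $K$ large. From (4.2) we get
$$\pi n|\log h|-C\le E(u_h)-\tau S/4 .$$
Hence $S\le C$. □

The next lemma locates the vortices on the scale of the mesh. See [17] for results of this kind for the Ginzburg–Landau functional.

**Lemma 4.2** *The field $u_h$ has an angle function with exactly $n$ vortex triangles, all of degree one, whose incenters $a^h$ are uniformly separated. For this angle function $Q+\|\nabla\sigma\|_0\le C$. It differs from a principal one only within distance $Ch$ of edges whose principal angle has modulus at least $2\pi/3$.*

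*Proof.* Start with a principal angle function. By Lemma 4.1 and (2.6), it has a bounded number of vortex triangles, and $\|J\|_{0,B}^2\le2\pi n|\log h|+C$.

Put $A=\sum d_TA_T$. As in the proof of Lemma 3.1, $J-A=\nabla\xi+Z$ on $B$, where $Z$ is supported in the vortex triangles and $\|Z\|_0\le C$. Thus $|\langle A,Z\rangle|\le C$. The field $A$ is divergence free and is bounded on $\partial B$, so $|\int_BA\cdot\nabla\xi|\le C\|\nabla\xi\|_{0,B}$. Consequently

$$\|A\|_{0,B}^2+\tfrac12\|J-A\|_{0,B}^2\le2\pi n|\log h|+C. \tag{4.4}$$

Each $A_T$ is the rotated gradient of the logarithmic potential of a uniformly charged disc. Green's formula gives

$$\int_BA_T\cdot A_{T'}=-2\pi\log(|a_T-a_{T'}|+h)+O(1). \tag{4.5}$$

Call two vortex triangles $s$-equivalent if they are joined by a chain of vortex triangles whose successive incenters are at most $s$ apart. The smallest such $s$ is comparable to $|a_T-a_{T'}|$. Let $D$ denote the total degree of a class. The numbers $D$ sum to $n$, so (4.5) yields

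$$\|A\|_{0,B}^2=2\pi n|\log h|+2\pi\int_h^1\sum_{s\text{-classes}}D(D-1)\,\frac{ds}s+O(1).$$

The sum is nonnegative, and it is at least $2$ unless all $D\in\{0,1\}$. By (4.4) there is therefore an $s\le Ch$ for which all $D\in\{0,1\}$.

Choose one triangle in each of these classes. Let $T_1,\dots,T_n$ be those chosen in classes of degree one, with incenters $a_k^h$, and put $A'=\sum_kA_{T_k}$. By (4.5), $\|A-A'\|_{0,B}\le C$ and

$$\|A\|_{0,B}^2=2\pi n|\log h|-2\pi\sum_{k\ne l}\log(|a^h_k-a^h_l|+h)+O(1).$$

Now (4.4) shows that $|a_k^h-a_l^h|\ge c$ and $\|J-A'\|_{0,B}\le C$. Since $J$ is bounded outside $\Omega$, we get $\|A'\|_{0,B\setminus\Omega}\le C$. This norm would diverge if one of the mutually separated points approached $\partial\Omega$. So $a^h$ is uniformly separated.

Finally, join each vortex triangle to the chosen triangle of its class by a chain of boundedly many adjacent triangles. Transfer its degree by adding $\pm2\pi$ to $\theta$ on the edges crossed. This changes $J$ by $O(1)$ in $L^2$. For the new angle function, $\hat j=A'+\nabla\psi$, and so $\nabla\sigma=J-\Pi\hat j$ is bounded in $L^2$. Then $Q\le C$ follows from (2.9) and $\theta=\omega+\delta\sigma$. □

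From now on we use this angle function. Theorem 3.1 gives the first estimate in (4.1), and (3.4) gives $\|\sigma\|_0\le Ch\ell_h$. The third lemma moves the computed cores to other positions, without any knowledge of their shape.

**Lemma 4.3** *Let $a^h\to a$ along a sequence $h\to0$. Let $b^h\to b$, where $b$ consists of $n$ distinct points of $\Omega$. Suppose that, for fixed $s_k>0$, the map $S_k(x)=b_k^h+s_k(x-a_k^h)$ takes the triangles of $\mathcal T_h$ in a fixed neighborhood of $a_k$ onto triangles of $\mathcal T_h$. Then for every $\rho_0>0$,*
$$W(a)+\tfrac12\limsup_{h\to0}\|\nabla(u_h-u_a)\|^2_{0,\Omega_{\rho_0}(a)}\le W(b)-\pi\sum_k\log s_k .$$

*Proof.* Pass to a subsequence which realizes the upper limit and along which $|\nabla\sigma|^2dx$ converges to a finite measure $\nu$. Fix a small $\rho<\rho_0$.

Near $a_k^h$ write $u_{b^h}\circ S_k=u_{a^h}e^{i\kappa_k}$, where $\kappa_k$ is smooth with bounded gradient. Let $\zeta_k$ equal one on $B(a_k^h,2\rho)$ and vanish outside $B(a_k^h,3\rho)$, with $|\nabla\zeta_k|\le C/\rho$. Define $\sigma'\in V_{h,0}$ near $b_k^h$ by

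$$\sigma'\circ S_k=\pi_h\big[\zeta_k\big(\sigma+\kappa_k(a_k^h)-\kappa_k\big)\big],$$

and by zero elsewhere. Let $v_h=\pi_h(u_{b^h}e^{i\sigma'})\in\mathcal A_h$.

On $B(a_k^h,\rho)$, the field $v_h\circ S_k$ is a constant rotation of $u_h$. So the energy of $v_h$ on $B(b^h_k,s_k\rho)$ equals that of $u_h$ on $B(a_k^h,\rho)$. Let $D$ be the complement in $\Omega$ of the discs $B(b^h_k,s_k\rho)$. Since $\|\sigma\|_0\to0$,

$$\limsup_{h\to0}\big(\|\nabla\sigma'\|^2_{0,D}+\rho^{-2}\|\sigma'\|^2_{0,D}\big)\le C\rho^2+C\sum_k\nu\{\rho/2\le|x-a_k|\le4\rho\}.$$

The right side tends to zero with $\rho$, because $\nu$ is finite. The same bound holds for $\|\nabla(v_h-\pi_hu_{b^h})\|_{0,D}^2$. In $D$ this difference is supported in annuli on which the energy of $u_{b^h}$ is bounded independently of $\rho$. Hence $E(u_h)\le E(v_h)$ implies

$$\limsup_{h\to0}\tfrac12\|\nabla u_h\|^2_{0,\Omega_\rho(a^h)}\le W(b)+\pi\sum_k\log\frac1{s_k\rho}+o(1)\qquad(\rho\to0).$$

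Away from the vortices, $u_h\to u_a$ weakly in $H^1$. So the left side is at least
$$\tfrac12\|\nabla u_a\|^2_{0,\Omega_\rho(a)}+\tfrac12\lim_{h\to0}\|\nabla(u_h-u_a)\|^2_{0,\Omega_{\rho_0}(a)} .$$
Letting $\rho\to0$ proves the lemma. □

*Proof of Theorem 4.1.* It remains to prove the second estimate. Write $\Omega_\rho=\Omega_\rho(a^h)$, and allow constants to depend on $\rho$.

Apply Lemma 4.3, with every $S_k$ the identity, along any sequence for which $a^h$ converges. It gives strong $H^1$ convergence away from the vortices. By (2.2), $\delta_eu_h\to0$ uniformly on each $\Omega_\rho$. By the last statement of Lemma 4.2, $\theta_e\to0$ uniformly there as well. Hence
$$\sin\theta_e-\sin\omega_e=(1+o(1))\,\delta_e\sigma\quad\text{on }\Omega_\rho .$$

Let $\zeta$ be a cutoff function which equals one on $\Omega_{3\rho}$ and vanishes outside $\Omega_{2\rho}$. Put $\zeta_T=\max_T\zeta$ and $\eta=\pi_h(\zeta^2\sigma)$. By (2.3) and Lemma 2.1,

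$$\langle\nabla\sigma,\nabla\eta\rangle\le o(1)\int_\Omega|\nabla\sigma||\nabla\eta|+Ch\|\nabla\eta\|_0 .$$

On $T$ we have $|\nabla\eta-\zeta_T^2\nabla\sigma|\le C\zeta_T\max_T|\sigma|$. Young's inequality therefore gives

$$\|\nabla\sigma\|_{0,\Omega_{3\rho}}\le C(\|\sigma\|_{0,\Omega_\rho}+h). \tag{4.6}$$

The right side is at most $Ch\ell_h$. Together with (2.9), this gives $\sum_{T\subset\Omega_\rho}Q_T\le Ch$ for every $\rho$.

Now apply Lemma 3.1 with $f=\sigma$ on $\Omega_\rho$ and $f=0$ elsewhere. Then $z$ is harmonic on the discs $B(a_k^h,\rho)$, so $m_T\le C\|f\|_0$ for $T\subset B(a^h_k,\rho/2)$. The other triangles contribute at most $Ch\ell_h\|f\|_0$ to $\sum Q_Tm_T$. Thus $\|\sigma\|_{0,\Omega_\rho}\le Ch$, and by (4.6)

$$\|\sigma\|_{1,\Omega_\rho}\le Ch\quad\text{for every }\rho>0. \tag{4.7}$$

Since $u_{a^h}$ is bounded in $H^2\cap W^{1,\infty}$ on each $\Omega_\rho$, the estimate follows from (3.1). □

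*Proof of Theorem 4.2.* For any configuration $b$, choose $b^h\to b$ such that each $b_k^h-a_k^h$ is a period of the mesh. Lemma 4.3 with $s_k=1$ shows that $W(a)\le W(b)$ for every limit point $a$.

To estimate the gradient of $W$, we move one core by a single period $t$, with $|t|\simeq h$. Fix $k$ and a small $\rho$. Let $\zeta$ be smooth, equal to one on $B(a^h_k,2\rho)$ and zero outside $B(a_k^h,3\rho)$. Let $D=\{\rho<|x-a_k^h|<4\rho\}$.

Near $D$, write locally $u_{a^h}=e^{i\vartheta}$ and $u_h=\pi_he^{i\chi}$, with $\chi=\pi_h\vartheta+\sigma$. By (4.7), the single valued function $\chi-\vartheta$ is $O(h)$ in $H^1$ there. By an inverse inequality, $|\nabla\chi|\le C$. The function $\xi=\chi(\cdot+t)-\chi$ is single valued and piecewise linear, and

$$\|\nabla\xi\|_{0,D}\le Ch,\qquad\|\xi-t\cdot j\|_{0,D}\le Ch^2,\qquad\|\nabla(\zeta\xi-\pi_h(\zeta\xi))\|_{0,D}\le Ch^2. \tag{4.8}$$

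Define $v_h\in\mathcal A_h$ as $\pi_he^{i(\chi+\zeta\xi)}$ on $D$, as $u_h(\cdot+t)$ on the inner disc, and as $u_h$ elsewhere. Then

$$
\begin{aligned}
2E(v_h)-2E(u_h)={}&\int\Big(|\nabla v_h|^2-\zeta|\nabla u_h(\cdot+t)|^2-(1-\zeta)|\nabla u_h|^2\Big)\\
&+\int\big(\zeta(\cdot-t)-\zeta\big)|\nabla u_h|^2 .
\end{aligned}
$$

Both integrands vanish outside $D$. For a piecewise linear phase with bounded gradient, (2.2) gives $|\nabla\pi_he^{i\chi}|^2=|\nabla\chi|^2+O(h^2)$. We use this for all three fields.

By (4.8), the first integral is $2\int\xi\,\nabla\chi\cdot\nabla\zeta+O(h^2)$. The second is $-\int(t\cdot\nabla\zeta)|\nabla\chi|^2+O(h^2)$. Replacing $\xi$ by $t\cdot j$ and $\nabla\chi$ by $j$ costs another $O(h^2)$. So by (2.11),

$$0\le E(v_h)-E(u_h)=-t\cdot\nabla_{a_k}W(a^h)+O(h^2).$$

Using $\pm t$ for two independent periods, we get $|\nabla W(a^h)|\le Ch$.

If the minimizers of $W$ are nondegenerate, the compact set of limit points of $a^h$ is finite. Near each such point $a$ we have $|a^h-a|\le C|\nabla W(a^h)|$. The remaining estimates follow from (4.1), (2.10) and the sentence after (2.10). □

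*Proof of Theorem 4.3.* If the conclusion fails, then (4.1) shows that $a^h\to0$ along a sequence. There are similarities of ratio $2$ which map the grid near $0$ onto the grid near $b$ and take $a^h$ to points $b^h\to b$. Lemma 4.3 gives $W(0)\le W(b)-\pi\log2$, a contradiction. □

## 5 A stable discrete vortex

Consider the lattice $\Lambda=(\mathbb Z+\frac12)^2$ with nearest neighbor edges. For $p\in\Lambda$, let $|p|$ denote the maximum norm. Let $\alpha_e$ be the increment of $\arg x$ along $e$. The four sides of the square around the origin are called *central* edges. The next result supplies, for the cosine interaction on $\Lambda$, the kind of core whose existence is a hypothesis in [15].

**Theorem 5.1** *There is a function $\varphi:\Lambda\to\mathbb R$ with*
$$\sum_p\varphi(p)^2+\sum_{e=(p,q)}|p|^2(\delta_e\varphi)^2<\infty \tag{5.1}$$
*such that $\Theta=\alpha+\delta\varphi$ satisfies $\sum_e\sin\Theta_e\,\delta_e\eta=0$ for all finitely supported $\eta$. Moreover, $|\Theta_e|=\pi/2$ on the central edges, and $|\Theta_e|\le\pi/2-c$ on all other edges.*

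*Proof.* Let $\Sigma=\{p\in\Lambda:0<p_2<p_1\}$. Consider the functions $\varphi$ with the following properties:

- $\varphi$ is odd under reflection in each axis and each diagonal;
- $\varphi(p)=0$ for $|p|>R$;
- $t=\arg p+\varphi$ lies in $[0,\pi/4]$ on $\Sigma$.

Such a function vanishes on the diagonals and is determined by $t$ on $\Sigma$. Minimize $\sum_e(\cos\alpha_e-\cos\Theta_e)$ over this compact set. The derivative with respect to $t(p)$ is
$$8\sum_{q\sim p}\sin(t(p)-t(q)).$$
Here $t(q)=\pi/4$ for a neighbor on the diagonal, and $t(q)=-t(p)$ for a neighbor below the axis.

Suppose that $t(p)=\pi/4$ at a free node. The derivative must be nonpositive, while each term is nonnegative. So the node below $p$ also has the value $\pi/4$. Descending the column leads to a contradiction at the axis. If $t(p)=0$, ascending the column gives a contradiction at the diagonal in the same way.

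Hence the constraints are inactive, and the equilibrium equation holds at the free nodes of $\Sigma$. By symmetry it holds at all nodes with $|p|\le R$. At nodes on the diagonals, its terms cancel in pairs.

Put $c_e=\int_0^1\cos(\alpha_e+s\,\delta_e\varphi)\,ds$ and $F(p)=\sum_{q\sim p}\sin\alpha_{pq}$. For $\eta$ supported in $|p|\le R$, the equation reads

$$\sum_ec_e\,\delta_e\varphi\,\delta_e\eta=\sum_pF(p)\eta(p). \tag{5.2}$$

We have $F(p)=O(|p|^{-4})$, because $\arg x$ is harmonic and the cubic terms of opposite edges cancel to leading order. On the central edges $\delta_e\varphi=0$. On the others $|\alpha_e|\le\pi/4$ and $|\Theta_e|\le\pi/2$, so $c\le c_e\le1$. Taking $\eta=\varphi$ and using $|\varphi|\le\pi/4$, we get $\sum(\delta_e\varphi)^2\le C$.

Let $R\to\infty$ along a pointwise convergent subsequence. The limit satisfies this bound and the equation at all nodes. The column argument again gives $0<t<\pi/4$ on $\Sigma$. Thus $|\Theta_e|<\pi/2$ on the noncentral edges. This holds uniformly, since $\Theta_e\to0$ at infinity.

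It remains to prove (5.1). A column of $\Sigma$ has $k=|p|-\frac12$ nodes, and $k(k+1)\le|p|^2$. For $y$ vanishing on the diagonals, the Cauchy–Schwarz inequality along the columns and their mirror images therefore gives

$$\sum_p\frac{y(p)^2}{|p|^2}\le\frac12\sum_e(\delta_ey)^2. \tag{5.3}$$

Let $m=\min(|p|,M)$ with $M\in\mathbb N+\frac12$, and let $y=m\varphi$. By (5.3) and a cutoff argument, $\eta=m^2\varphi$ is admissible in (5.2). We use the identity
$$\delta_e\varphi\,\delta_e(m^2\varphi)=(\delta_ey)^2-\varphi(p)\varphi(q)(\delta_em)^2 .$$

A node off the diagonals lies on at most two edges with $\delta_em\neq0$, and these edges lie in $|p|\le M$. Hence by (5.3),
$$\sum_e|\varphi(p)\varphi(q)|(\delta_em)^2\le\sum_{|p|\le M}\varphi(p)^2\le\frac12\sum_e(\delta_ey)^2 .$$
Since $c_e\ge3/4$ on all but finitely many edges, we obtain

$$\frac14\sum_e(\delta_ey)^2\le C+\sum_p|F(p)|\,|p|\,|y(p)|\le C+C\Big(\sum_e(\delta_ey)^2\Big)^{1/2}.$$

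So $\sum(\delta_ey)^2$ and $\sum_{|p|\le M}\varphi^2$ are bounded independently of $M$. This gives (5.1). □

## 6 Local minimizers

An *$L$-block* of $\mathcal T_h$ is a square made of $(4L+1)^2$ congruent squares, each cut along one of its diagonals into two triangles of $\mathcal T_h$. By an orientation preserving similarity we identify its nodes with $\{p\in\Lambda:|p|\le2L+\frac12\}$. Inside a block, the sides of the squares have weight one and the diagonals have weight zero.

**Theorem 6.1** *There is an absolute constant $\beta>0$ with the following property. For each $c_0>0$ there are $L_0$ and $C$, independent of $h$, such that the following holds. Let $u$ be the canonical harmonic map of a $c_0$-separated configuration whose points are centers of $L$-blocks, with $L_0\le L\le c_0/(8h)$. Then there is a $\beta$-stable discrete solution $u_h=\pi_h(ue^{i\sigma})$, $\sigma\in V_{h,0}$, with*
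$$\|\nabla\sigma\|_0\le C,\qquad E(u_h)\le C|\log h|,\qquad\|u_h-u\|_0\le C\min(h\ell_h,L^{-1}).$$

*Proof.* We follow the truncation and correction strategy of [15]. The blocks are disjoint, and $h\le C/L$.

Let $\varphi_L$ be $\varphi$ multiplied by a cutoff function equal to one for $|p|\le L/4$ and zero for $|p|\ge L/2$. By (5.1), $\|\delta(\varphi-\varphi_L)\|_{\ell^2}\le C/L$. Let $\sigma_0\in V_{h,0}$ equal $d_k\varphi_L$ on the $k$th block and zero elsewhere. Put $\tilde\theta=\omega+\delta\sigma_0$. On the diagonal through $a_k$, we define $\omega$ by passing $a_k$ on one side. Consider

$$I(\tau)=\sum_ew_e\big(1-\cos(\tilde\theta_e+\delta_e\tau)\big),\qquad\tau\in V_{h,0}.$$

We first show that

$$|I'(0)\eta|\le CL^{-1}\|\nabla\eta\|_0. \tag{6.1}$$

Let $\bar\eta_k$ be the mean of $\eta$ over the $k$th block. Let $\zeta_k$ be a cutoff function on that block, equal to one for $|p|\le L$ and zero for $|p|\ge2L$. Put
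$$\eta_k=\pi_h(\zeta_k(\eta-\bar\eta_k)),\qquad\eta_0=\eta-\sum_k\eta_k .$$
By Poincaré's inequality, the gradients of these functions are bounded in $L^2$ by $C\|\nabla\eta\|_0$.

The function $\eta_0$ is constant on the nodes $|p|\le L$ of each block, and $\tilde\theta=\omega$ wherever $\delta\eta_0\ne0$. So Lemma 2.1, with $R\simeq Lh$, gives (6.1) for $\eta_0$.

On the sides of the squares in the $k$th block, $\tilde\theta=d_k(\alpha+\delta\varphi_L)+\delta\psi_k$. Here $\psi_k$ is harmonic with bounded derivatives. Hence

$$\sin\tilde\theta_e=d_k\sin\Theta_e+\delta_e\psi_k+O\big(|\delta_e(\varphi-\varphi_L)|+h\Theta_e^2+h^2\big).$$

Multiply by $\delta_e\eta_k$ and sum. The first term contributes nothing, by Theorem 5.1. The second contributes $\langle\nabla(\pi_h\psi_k-\psi_k),\nabla\eta_k\rangle=O(h)\|\nabla\eta_k\|_0$. The remainder has $\ell^2$ norm at most $C/L$ on the block. This proves (6.1).

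Next we consider $I''(0)$. The end points of a central edge are also joined by a path of three noncentral edges. So Theorem 5.1 gives an absolute $\beta\in(0,\frac14]$ such that, on a block $K$,
$$\sum_{T\subset K}\sum_{e\subset T}w_e^T\cos\Theta_e\,(\delta_e\eta)^2\ge4\beta\|\nabla\eta\|_{0,K}^2 .$$
On the sides of the squares we have $|\tilde\theta-d_k\Theta|\le C/L$. Outside the blocks we have $|\tilde\theta|\le C/L$. Thus $I''(0)(\eta,\eta)\ge2\beta\|\nabla\eta\|_0^2$ for large $L_0$.

Since $|\delta_e\tau|\le C\|\nabla\tau\|_0$, the bound $I''(\tau)(\eta,\eta)\ge\beta\|\nabla\eta\|_0^2$ holds on a ball $\|\nabla\tau\|_0\le c$. By (6.1), the minimizer $\tau$ of $I$ over this ball satisfies $\|\nabla\tau\|_0\le C/L$. For large $L_0$ it lies in the interior. So $\sigma=\sigma_0+\tau$ defines a $\beta$-stable discrete solution.

By (5.1), $\|\nabla\sigma\|_0\le C$ and $\|\sigma\|_0\le C/L$. Also $\|u-\pi_hu\|_0\le Ch$, and so $\|u_h-u\|_0\le C/L$. By (2.9), the angle function $\theta=\omega+\delta\sigma$ has $Q\le C$ and $\sum\theta_e^2\le C|\log h|$. Its vortex triangles are halves of the central squares, with degrees $d_k$. Theorem 3.1 and (2.10) give the bound $Ch\ell_h$. □

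**Remark 6.1** Consider the singular example of [14]: $g=x/|x|$, on a square grid of spacing $s$ with a node at the origin. Let $a$ be the center of one of the four adjacent squares. We may take $L\simeq1/h$, and we obtain a stable solution with $\|u_h-u_a\|_0\le Cs$. For $|x|\ge2s$,
$$|u_a-u_0|=|a\cdot x^\perp|/|x|^2+O(s+s^2/|x|^2).$$
Since $|a|^2=s^2/2$, integration gives
$$\big\|u_h-x/|x|\big\|_0=\sqrt{\pi/2}\;s\,|\log s|^{1/2}+O(s).$$
The same computation shows that the four solutions are distinct. So the example has several strict local minimizers with nearly linear convergence, and for them the factor $\ell_h$ cannot be removed. We do not claim that they are the global minimizers. □

We now assume that the meshes have the following property. It holds for square grids.

**(P)** For every $L$ and every disc $D\subset\Omega$, the mesh $\mathcal T_h$ contains an $L$-block in $D$ for all small $h$.

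**Theorem 6.2** *Assume (P). Let $v:\Omega\to S^1$ be measurable, and let $K_h\to\infty$ as $h\to0$. Then for small $h$ there are $\beta$-stable discrete solutions $u_h$, with the absolute constant $\beta$ of Theorem 6.1, such that*
$$\|u_h-v\|_0\to0,\qquad E(u_h)\le K_h|\log h| .$$

This holds even if $g$ is constant. The growth of $K_h$ cannot be dispensed with.

**Theorem 6.3** *On any quasi-uniform family of meshes, let $u_h$ be discrete solutions with $E(u_h)\le K|\log h|$ and $u_h\to v$ in $L^2$. Then $v$ has the form (2.7), with finitely many factors and with $\psi$ harmonic in $\Omega$. In particular, $v$ is a smooth harmonic map outside a finite set.*

No boundary condition is asserted for $v$ in Theorem 6.3. The proof of Theorem 6.2 rests on the following observation.

**Lemma 6.1** *The canonical harmonic maps with boundary values $g$ and degrees $\pm1$ are dense in $L^2(\Omega;S^1)$.*

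*Proof.* Given $v$ and $\epsilon>0$, choose finitely many disjoint closed squares $D_i\subset\Omega$ and constants $v_i\in S^1$ with
$$\Big|\Omega\setminus\bigcup_iD_i\Big|+\sum_i\int_{D_i}|v-v_i|^2<\epsilon^2 .$$

We use two classical facts about uniform approximation on a compact set in $\mathbb C$ by rational functions with poles off that set [9]. Every continuous function can be approximated if the set has area zero (Hartogs–Rosenthal). Every function holomorphic near the set can be approximated (Runge).

By the first fact, there is a rational $R_0$ with $|R_0-g|<\epsilon$ on $\partial\Omega$. Apply the second to the function equal to $R_0$ near $\partial\Omega$ and to $v_i$ near $D_i$. We get a rational $R$ with $|R-g|<2\epsilon$ on $\partial\Omega$ and $|R-v_i|<2\epsilon$ on $D_i$. After a small perturbation, all its zeros and poles are simple.

Then $R/|R|$ has the form (2.7) with $d_k=\pm1$. On $\partial\Omega$ we have $g=e^{i\gamma}R/|R|$, with $\gamma$ continuous and $|\gamma|\le C\epsilon$. Extend $\gamma$ harmonically. By the maximum principle, the canonical map $e^{i\gamma}R/|R|$ is within $C\epsilon$ of $v$ in $L^2$. □

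*Proof of Theorem 6.2.* Let $v^m\to v$ be canonical maps as in Lemma 6.1. Fix $m$, and choose $c_0$ so that the configuration of $v^m$ is $2c_0$-separated. By (P), for small $h$ there are $L_0$-blocks centered arbitrarily near its vortices.

By Theorem 6.1 and (2.10), there is an $h_m$ such that for $h\le h_m$ some $\beta$-stable solution lies within $1/m$ of $v^m$ and has energy at most $C_m|\log h|\le K_h|\log h|$. We may assume that $h_m$ decreases to zero. Use this solution for $h_{m+1}<h\le h_m$. □

For Theorem 6.3 we need the ball construction of Jerrard and Sandier [16, 20]. Let $U$ be an $S^1$ valued $H^1$ map on $B$ minus finitely many closed discs of total radius at most $r_1$, and let $r_2>r_1$. Then these discs can be covered by disjoint closed discs $B_i$ of total radius at most $r_2$ such that, provided all $B_i\subset B$,

$$\frac12\int|\nabla U|^2\ge\pi\sum_i|\deg(U,\partial B_i)|\,\log\frac{r_2}{r_1}. \tag{6.2}$$

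*Proof of Theorem 6.3.* Use principal angle functions. By Theorem 3.1, $v$ is the limit of canonical maps $u^h$ with at most $C|\log h|$ vortices of degree $\pm1$.

Apply (6.2) to the map with phase gradient $J$, with $r_1=h^{2/3}$ and $r_2=h^{1/3}$. Since $\|J\|_{0,B}^2\le C|\log h|$, the vortices are covered by disjoint discs of radius at most $h^{1/3}$, whose total degrees $D_i$ satisfy $\sum|D_i|\le C$. In each disc, move all vortices to the position of one of them. Call the resulting canonical map $\hat u^h$.

Moving one vortex from $a$ to $a'$ changes the phase by $\pm(\gamma-\gamma')$. Here $\gamma=\arg((x-a')/(x-a))$, and $\gamma'$ is the harmonic extension of $\gamma|_{\partial\Omega}$. Since $|\gamma|\le C|a-a'|^{1/2}|x-a|^{-1/2}$, the norms of $\gamma$ in $L^1(\Omega)$ and $L^1(\partial\Omega)$ are $O(h^{1/6})$. The Poisson kernel of $\Omega$ is bounded by that of a supporting half plane, so $\gamma'=O(h^{1/6})$ on compact subsets of $\Omega$. Summing over the vortices, we find $u^h-\hat u^h\to0$ in $L^1_{\rm loc}(\Omega)$.

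By convexity, $\arg(x-a)$ is monotone along $\partial\Omega$ for every $a\in\Omega$. Hence the harmonic part of $\hat u^h$ has bounded oscillation. Along a subsequence it converges locally uniformly, modulo $2\pi$. We may also assume that the boundedly many vortices have fixed degrees and converge in $\overline\Omega$. Factors belonging to limit points on $\partial\Omega$ can be absorbed into $e^{i\psi}$. □

## 7 Preconditioning

The preconditioner of [14] is based on the norm of $H^1_0\times H^{-1}$, and its analysis uses a bound on $\|\nabla u\|_\infty$. At a vortex solution, uniform bounds hold once the increments are expressed in the frame of $u_h$.

The linearization of (2.1), with the second equation halved, is given by the symmetric form

$$a_h(v,v')+\langle\pi_h(u_h\cdot v'),\mu\rangle+\langle\pi_h(u_h\cdot v),\mu'\rangle, \tag{7.1}$$

where $a_h(v,v')=\langle\nabla v,\nabla v'\rangle+\langle\pi_h(v\cdot v'),\lambda_h\rangle$.

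**Theorem 7.1** *Let $u_h$ be a solution from Theorem 6.1. Equip $V_{h,0}^2\times V_{h,0}$ with the norm*
$$\big(\|\nabla\pi_h(\bar u_hv)\|_0^2+\|\mu\|_{-1}^2\big)^{1/2}.$$
*Then (7.1) defines an isomorphism from this space onto its dual. The norms of this operator and of its inverse are bounded independently of $h$, by constants depending on $c_0$.*

*Proof.* Write $v=\pi_h((\xi+i\eta)u_h)$ with $\xi,\eta\in V_{h,0}$, and likewise for $v'$. By (2.1), the integral of $\lambda_h$ against the basis function of an interior node $p$ equals $-e_p$, with $e_p$ as in (4.3). Expanding $\delta_ev\cdot\delta_ev'$ then gives

$$a_h(v,v')=H(\xi,\xi')+H(\eta,\eta')+b(\xi,\eta')+b(\xi',\eta),$$

where
$$b(\xi,\eta)=\sum_ew_e\sin\theta_e\int_e(\xi\,d\eta-\eta\,d\xi).$$

The constraint form is $\langle\xi,\mu\rangle$. It is bounded, and it satisfies the inf–sup condition because the $L^2$ projection is $H^1$ stable. Its kernel is $\xi=0$, where $a_h$ is coercive by (2.4). By the theory of [6], it remains to bound $b$.

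By (2.3), there is a piecewise constant function $\Phi$ whose jump across each interior edge, left value minus right value, is $w_e\sin\theta_e$. Stokes' theorem gives
$$b(\xi,\eta)=2\int_\Omega\Phi\,\det(\nabla\xi,\nabla\eta).$$

By (2.9) and $\|\nabla\sigma\|_0\le C$, the sum of $|\theta_e|$ over a disc of radius $R\ge h$ is at most $CR/h$. The jumps of $\Phi$ are bounded, so its total variation in a disc of any radius $R$ is at most $CR$. By Poincaré's inequality, $\Phi$ is bounded in $\mathrm{BMO}(\Omega)$. It therefore has an extension which is bounded in $\mathrm{BMO}(\mathbb R^2)$ [18]. The inequality
$$\Big|\int_{\mathbb R^2}\Phi\det(\nabla\xi,\nabla\eta)\Big|\le C\|\Phi\|_{\rm BMO}\|\nabla\xi\|_0\|\nabla\eta\|_0$$
of [8] completes the proof. □

Let $U_h$ denote nodal multiplication by $u_h$, and let $\Delta_h$ be the discrete Dirichlet Laplacian. By Theorem 7.1,

$$\operatorname{diag}\big(U_h(-\Delta_h)^{-1}U_h^*,\,-\Delta_h\big)$$

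is a mesh independent preconditioner for the linearized system at these solutions. As in [14], $(-\Delta_h)^{-1}$ may be replaced by a spectrally equivalent multigrid operator.
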